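\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\bar h}

\begin{document}

\title{The Optimal Order of Quadrature Schemes for Two-Dimensional Neural Fields with Steep Firing Rates and Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard error bounds for the Neural Field Equation grow exponentially with the slope of the firing rate. We determine how much accuracy survives if the constants may not depend on this slope, for the equation without delay on a square and a finite time interval. For worst-case smooth data none survives. Suppose, however, that the kernel is smooth, radial and nonnegative at the origin, and that the initial state and the input carry suitable smooth Gaussian perturbations, which may be arbitrarily small. Then the scheme of Lima and Buckwar, with one random node per cell in place of the Gauss nodes, has order two in time and space up to a logarithm. This holds with any prescribed probability less than one, with the same constants for all smooth nondecreasing firing rates bounded by one. The spatial order is optimal in mean square: for positive kernels and the same perturbations of zero data, no quadrature rule with fixed nodes and nonnegative weights has a higher order uniformly in the slope.
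\end{abstract}

\section{Introduction}

Neural fields describe a sheet of cortex as a continuum, in which each point drives the others once its potential passes a threshold. Much of the theory of their bumps and fronts is developed for a step-like firing rate, whereas the analysis of numerical methods assumes a moderate slope. It is therefore natural to ask what accuracy can be guaranteed as the slope grows.

We study the equation
\begin{equation}\label{nfe}
V_t=I-V+\kappa(V),\qquad \kappa(v)(x)=\int_\Omega K(|x-y|)\,S(v(y))\,dy,
\end{equation}
on $\Omega=[-1,1]^2$ for $0\le t\le T$, with $V(\cdot,0)=V_0$. Here $V$ is the potential, $I$ the input and $K$ the connectivity, and the time constant has been scaled to one. The firing rate $S$ belongs to the class $\Sc$ of smooth nondecreasing functions with $|S|\le1$ and $S_{max}=\sup S'<\infty$. This class contains $\tanh(\sigma v)$ for every $\sigma>0$, so there is no common bound on $S_{max}$. We put $K_{max}=\sup|K|$.

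Lima and Buckwar \cite{LB} discretize \eqref{nfe} by the second order backward difference formula with step $h_t$, a product Gauss rule with $k\times k$ nodes on cells of side $h$, and Chebyshev interpolation of the integral term. They prove solvability for $h_t<3/(2K_{max}S_{max})$ and obtain the local error $O(h_t^2)+O(h^{2k})$. Their experiments confirm these orders, with errors that increase with the slope. Global bounds for general projection methods are due to Avitabile \cite{Av}, and were applied on surfaces in \cite{SKA}. They contain a factor $\exp(CTS_{max})$. Random data are treated in \cite{ACDL}, for firing rates with bounded derivative.

It is also known that the steep limit is delicate. For a step function the solution may depend discontinuously on the initial state \cite{CP}, and steep finite networks can be badly conditioned \cite{NW}. Kr\"uger and Stannat \cite{KS} showed that a suitable stochastic forcing restores uniqueness. We know of no published convergence order for \eqref{nfe} that is uniform in the slope, and of no lower bound for such an order.

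We prove three results.
\begin{enumerate}
\item For worst-case data the exponential dependence cannot be removed. If $K>0$ and $S(v)=\tanh(\sigma v)$, every algorithm needs $ce^{c\sigma}$ values of a smooth initial state to reach a certain fixed accuracy (Theorem \ref{worst}).
\item Let $K$ be smooth with $K(0)\ge0$, and add to $V_0$ and $I$ smooth, time-independent Gaussian fields of any positive amplitude, as specified in (A1) and (A2) below. Replace the Gauss nodes by one random node per cell. Then, for each $S\in\Sc$, the error is at most
\[
C(h+h_t)^2\log\frac1{h+h_t}
\]
with probability at least $1-p$. The constant and the admissible step sizes depend on $p$ but not on $S$ (Theorem \ref{main}).
\item For $K>0$ and the same perturbations of zero data, every rule with $n$ fixed nodes and nonnegative weights of sum $|\Omega|$ has root mean square error at least $c/n$ for suitable steep $S$, even if time is not discretized. For short times this holds on a fixed set of data on which the random rule achieves $C(\log n)/n$ (Theorem \ref{lower}).
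\end{enumerate}
Since $n$ is proportional to $h^{-2}$, the estimate $O(h_t^2)+O(h^{2k})$ can in this sense be freed from the slope for $k=1$, up to a logarithm, and for no larger $k$.

The exponent has a geometric explanation. At a fixed time the integrand nearly jumps across a curve, and the best quadrature order for such integrands is $3/2$ \cite{BC}. The motion of the curve smooths the jump and yields another half order. No more is gained because of the points where the normal velocity of the curve changes sign, and these points survive perturbation.

Several tools come from elsewhere. The random rule is Haber's \cite{Ha}. Replacing a Lipschitz constant by a maximal function is an idea from the theory of irregular flows \cite{CD}. Lemma \ref{dom} is a one-sided form of the change of variables for flows on Gaussian spaces \cite{Cr}. Example 1 uses the classical method of fooling functions \cite{No}, and Example 2 adapts Beck's method of averaging Fourier transforms over rigid motions \cite{BC}.

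Sec.~2 describes the scheme and proves the upper bound. Sec.~3 contains the two examples that give the lower bounds, and Sec.~4 lists what remains open.

\section{Numerical Method}

We write $\|\cdot\|$ for the maximum norm on $\Omega$, and $K(x,y)=K_y(x)=K(|x-y|)$. The letters $c,C$ denote positive constants that never depend on $S$ or on the discretization. Throughout we assume:
\begin{itemize}
\item[(A1)] The function $K_0(x)=K(|x|)$ is a Schwartz function on $\Rb^2$, and $K(0)\ge0$.
\end{itemize}
This covers the Gaussian kernels of \cite{LB} and differences of Gaussians of Mexican hat type.

For $\delta>0$ put
\begin{equation}\label{D}
D_\delta(u)=S(u+\delta)-S(u-\delta)=\int\one\{|u-\theta|\le\delta\}\,dS(\theta).
\end{equation}
The measure $dS$ has mass at most $2$, so $\int D_\delta(u)\,du\le4\delta$. The part usually played by $S_{max}$ will be played by
\[
\Lambda(v)=\sup_{\delta>0}\frac1\delta\int_\Omega D_\delta(v(y))\,dy .
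\]
Since $S$ is monotone, all $v,w\in C(\Omega)$ satisfy
\begin{equation}\label{lip}
\|\kappa(w)-\kappa(v)\|\le K_{max}\Lambda(v)\|w-v\|,\qquad \int_\Omega S'(v)\,dy\le\tfrac12\Lambda(v).
\end{equation}
Only one of the two functions enters the Lipschitz constant.

\subsection{Time Discretization}

Let $t_i=ih_t$, $T=Mh_t$, $h_t\le1/2$, and write $V_i=V(\cdot,t_i)$, $I_i=I(\cdot,t_i)$. With an approximation $\kappa^h$ of $\kappa$, the scheme of \cite{LB} is
\begin{equation}\label{scheme}
\begin{gathered}
U_0=V_0,\qquad U_1=U_0+h_t\bigl(I_0-U_0+\kappa^h(U_0)\bigr),\\
\frac{3U_i-4U_{i-1}+U_{i-2}}{2h_t}=I_i-U_i+\kappa^h(U_i),\qquad i=2,\dots,M.
\end{gathered}
\end{equation}
Its defects in time are
\[
d_1=V_1-V_0-h_tV_t(\cdot,0),\qquad d_i=\tfrac12(3V_i-4V_{i-1}+V_{i-2})-h_tV_t(\cdot,t_i).
\]
The usual estimate of $d_i$ involves $S''$, which we avoid by an integration by parts in space. Suppose that the data are smooth, and let the constants in this subsection depend on bounds for $V,V_t$ in $C^2(\Omega)$ and for $I_t,I_{tt}$ in $C(\Omega)$. Put $q=|\nabla V|^2+h_t$ and
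\[
\Gamma(V)=\int_\Omega\frac{S'(V)}q\,dy+\int_{\partial\Omega}\frac{S'(V)}q\,ds .
\]
Differentiating \eqref{nfe} gives $V_{tt}=I_t-V_t+\int_\Omega K S'(V)V_t\,dy$, so $\|V_{tt}\|\le C(1+\Lambda(V))$. We split $V_{tt}=A+B$, where
\[
A=\int_\Omega KS'(V)V_t\frac{h_t}q\,dy,\qquad
B=I_t-V_t+\int_\Omega b\cdot\nabla_y[S(V)]\,dy,\qquad b=\frac{KV_t\nabla V}q .
\]
Then $\|A\|\le Ch_t\Gamma$ and $\|B\|\le C(1+\Lambda)$. With $\mathbf n$ the outer normal, the divergence theorem gives
\[
\partial_t\int_\Omega b\cdot\nabla[S(V)]\,dy
=\int_\Omega(b_t\cdot\nabla V-V_t\operatorname{div}b)S'(V)\,dy+\int_{\partial\Omega}(b\cdot\mathbf n)V_tS'(V)\,ds .
\]
Because $|\nabla V|^2\le q\le C$, we have $|b|+|\operatorname{div}b|\le C/q$ and $|b_t\cdot\nabla V|\le C|V_{tt}|+C/q$. Hence $\|B_t\|\le C(1+\Lambda^2+\Gamma)$.

For $i\ge2$, Taylor's formula gives $d_i=\int_{t_{i-2}}^{t_i}\pi_i(t)V_{tt}\,dt$ with $|\pi_i|\le Ch_t$. Moreover $\int\pi_i=0$, since the difference formula is exact for quadratics. Therefore
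\[
\|d_i\|\le C\int_{t_{i-2}}^{t_i}\bigl(h_t\|A\|+h_t^2\|B_t\|\bigr)\,dt .
\]
For the first step, $\|d_1\|\le h_t\int_0^T\|A\|\,dt+h_t^2\sup_t\|B\|$, and $\sup_t\|B\|\le C\int_0^T(\|B\|+\|B_t\|)\,dt$. Summing these bounds proves the following lemma.

\begin{lemma}\label{time}
Under the above bounds on $V$ and $I$,
\[
\sum_{i=1}^M\|d_i\|\le Ch_t^2\int_0^T\bigl(1+\Lambda(V)^2+\Gamma(V)\bigr)\,dt .
\]
\end{lemma}

\subsection{Space Discretization}

Put
\[
\hb=h+h_t,\qquad \varepsilon=\hb^2\log(1/\hb).
\]
Divide $\Omega$ into $n=4/h^2$ squares $Q_j$ of side $h$. Choose $y_j$ uniformly in $Q_j$, independently of each other and of the data. The nodes are drawn once and kept for all time steps. Define
\begin{equation}\label{rule}
\kappa^h(v)(x)=h^2\sum_{j=1}^n\tilde K(x,y_j)S(v(y_j)),\qquad\text{where }\ \sup|\tilde K-K|\le\hb^2 .
\end{equation}
One may take $\tilde K=K$. Taking for $\tilde K$ a Chebyshev interpolant in $x$ gives the rank reduction of \cite{LB}, and for a Gaussian kernel the degree $O(\log(1/\hb))$ suffices. Since $\kappa^h$ is bounded and continuous, Brouwer's theorem shows that each step of \eqref{scheme} has a solution. It need not be unique, and our estimates hold for every solution.

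The time that a point spends near the threshold is measured by
\[
\Theta_\delta(y)=\int_0^TD_\delta(V(y,t))\,dt .
\]
Given $R\ge8K_{max}+4$, we call $V$ \emph{$R$-regular} for the steps $h,h_t$ if
\begin{itemize}
\item[(R1)] $|\nabla V|\le R$, $|V_t|\le R$ and $h_t\sum_{i=0}^M\Lambda(V_i)^2\le R$;
\item[(R2)] $\int_\Omega\Theta_\delta^2\,dy\le R\delta^2\log(1/\hb)$ for $\delta=11R\hb$;
\item[(R3)] $\sum_{i=1}^M\|d_i\|\le R\varepsilon$.
\end{itemize}
These conditions will be verified in Sec.~2.4. In this subsection and the next, $V$ is a fixed $R$-regular solution, $\hb$ is small, and constants depend only on $R,K,T$.

Let $\alpha_0=3/2$, $\alpha_1=0$ and $\alpha_l=1$ for $l\ge2$. For $a=1$ or $a=K(x,\cdot)$, and for $|u|\le9R\hb$, put
\[
Y(y)=h_t\sum_{l=0}^i\alpha_l\,a(y)S(V_l(y)+u),\qquad Z(a,u,i)=h^2\sum_jY(y_j)-\int_\Omega Y\,dy .
\]
If $y,y'\in Q_j$ and $|t-t_l|\le h_t$, then $|V_l(y)+u-V(y',t)|\le\delta=11R\hb$. So the oscillation of $S(V_l+u)$ on $Q_j$ is at most $D_\delta(V(y',t))$. Averaging over $t$ and summing over $l$, we get
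\[
\operatorname{osc}_{Q_j}Y\le C\Bigl(h+\inf_{Q_j}\Theta_\delta\Bigr).
\]
By (R2) it follows that
\[
\sum_j\bigl(h^2\operatorname{osc}_{Q_j}Y\bigr)^2\le Ch^2\Bigl(h^2+\int_\Omega\Theta_\delta^2\,dy\Bigr)\le C\hb^4\log(1/\hb).
\]
Hoeffding's inequality says that a centred sum of independent variables, with ranges of lengths $b_j$, exceeds $s$ in modulus with probability at most $2\exp(-2s^2/\sum b_j^2)$. Thus $|Z|>C_1\varepsilon$ has probability at most $2\hb^{cC_1^2}$.

The quantity $Z$ is Lipschitz in $x$ and in $t_i$ with constant $C$. It is therefore enough to control it on nets of spacing $\hb^2$ in these variables, which contain at most $C\hb^{-6}$ pairs. We shall need only $O(\log(1/\hb))$ values of $u$. A union bound with $C_1$ large gives the next lemma.

\begin{lemma}\label{space}
With probability at least $1-\hb^4$ we have $|Z(a,u,i)|\le C\varepsilon$ for all $a$ as above, all $i$, and all $u\in\{0,\pm\varepsilon,\pm2\varepsilon,\pm4\varepsilon,\dots\}$ with $|u|\le9R\hb$.
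\end{lemma}

\subsection{Error Analysis}

Fix nodes for which the conclusion of Lemma \ref{space} holds. Put
\[
e_i=U_i-V_i,\qquad E_i=\max_{l\le i}\|e_l\|,\qquad r_i=\kappa^h(U_i)-\kappa(V_i).
\]
Then $e_0=0$, $e_1=h_tr_0-d_1$ and
\begin{equation}\label{rec}
\tfrac12(3e_i-4e_{i-1}+e_{i-2})=-h_te_i+h_tr_i-d_i,\qquad i\ge2 .
\end{equation}
Since $\|r_i\|\le R$ and $\|d_i\|\le3Rh_t$, we have the rough bound
\begin{equation}\label{rough}
E_i\le2E_{i-1}+4Rh_t .
\end{equation}
Summation of \eqref{rec} gives, for $i\ge1$,
\begin{equation}\label{sum}
\tfrac12(3e_i-e_{i-1})=-h_t\sum_{l=2}^ie_l+h_t\sum_{l=0}^i\alpha_lr_l-\tfrac32d_1-\sum_{l=2}^id_l .
\end{equation}

Let $u_l$ be the smallest of the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that is at least $E_l$. Then $u_l\le2E_l+\varepsilon$ and $|S(U_l)-S(V_l)|\le D_{u_l}(V_l)$. Also $E_i\le\max_{1\le l\le i}\frac12\|3e_l-e_{l-1}\|$. From \eqref{sum}, (R3), \eqref{rule} and Lemma \ref{space} with $u=0$ we obtain
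\begin{equation}\label{E1}
E_i\le C\varepsilon+h_t\sum_{l=2}^iE_l+K_{max}h_t\sum_{l=2}^ih^2\sum_jD_{u_l}(V_l(y_j)).
\end{equation}

Suppose for the moment that $u_i\le9R\hb$. The nondecreasing sequence $u_2,\dots,u_i$ consists of at most $1+\log_2(u_i/\varepsilon)$ constant blocks. On a block with value $u$, replacing the sum over the nodes by the integral over $\Omega$ produces four terms of the form $Z(1,\pm u,\cdot)$. The integral is at most $u\Lambda(V_l)$. Hence
\[
E_i\le C\varepsilon\log(2+E_i/\varepsilon)+Ch_t\sum_{l=2}^i\bigl(1+\Lambda(V_l)\bigr)(E_l+\varepsilon).
\]
The first term is at most $E_i/4+C\varepsilon$. The term $l=i$ can also be absorbed for small $\hb$, because $h_t\Lambda(V_i)\le\sqrt{Rh_t}$. The same inequality holds at all earlier indices, and $h_t\sum_l\Lambda(V_l)\le C$. The discrete Gronwall lemma now gives $E_i\le C_2\varepsilon$, with $C_2$ independent of $i$.

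The supposition is removed by induction. If $E_{i-1}\le C_2\varepsilon$, then \eqref{rough} gives $u_i\le(4C_2+1)\varepsilon+8Rh_t\le9R\hb$ for small $\hb$. We have thus proved:

\begin{theorem}\label{regular}
There are $C,h_0>0$, depending only on $R,K,T$, with the following property. Let $S\in\Sc$ and $\hb\le h_0$, and let $V$ be $R$-regular. Then, with probability at least $1-\hb^4$ over the nodes, every solution of \eqref{scheme}, \eqref{rule} satisfies
\[
\max_i\|U_i-V_i\|\le C\hb^2\log(1/\hb).
\]
\end{theorem}

The Gauss nodes of \cite{LB} also give a bound independent of $S$, though a weaker one. Their weights are positive and sum to $h^2$ on each cell. So the quadrature error for $\kappa(V_l)$ is at most $Ch(1+\Lambda(V_l))$, and the quadrature sum of $D_u(V_l)$ is at most $(u+2Rh)\Lambda(V_l)$. Then \eqref{sum} and Gronwall's lemma give the error $C(h+\varepsilon)$.

\subsection{Randomly Perturbed Data}

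Let $\tilde V_0$ and $\tilde I$ be arbitrary smooth functions, and put
\begin{equation}\label{data}
V_0(x)=\tilde V_0(x)+\xi(x),\qquad I(x,t)=\tilde I(x,t)+\zeta(x).
\end{equation}
We assume:
\begin{itemize}
\item[(A2)] $\xi$ and $\zeta$ are independent centred stationary Gaussian fields on $\Rb^2$ with covariance $\rho$. The spectral density $\hat\rho$ is radial, continuous, positive and rapidly decreasing, and $\int|\hat K_0|^2/\hat\rho<\infty$.
\end{itemize}
Such fields exist with arbitrarily small amplitude $\alpha$: take $\hat\rho(\omega)=\alpha^2(|\hat K_0(\omega)|+e^{-|\omega|^2})$, or $\rho=\alpha^2K_0$ for a Gaussian kernel.

We use some standard facts \cite{Bo}. The fields have smooth paths. Their Cameron--Martin space is $H=\{u:\int|\hat u|^2/\hat\rho<\infty\}$, and it embeds continuously in the bounded continuous functions. For an orthonormal basis $(\phi_l)$ of $H$ we have $\xi=\sum\gamma_l\phi_l$, with independent standard normal $\gamma_l$. On any closed disc $H$ is dense in $C^r$, so $\xi$ lies in each nonempty open subset of $C^r$ with positive probability. By (A2), the map $y\mapsto K_y$ is continuous into $H$.

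Fix $p\in(0,1)$. Constants may now depend on $p,T,K,\rho,\tilde V_0,\tilde I$.

\subsubsection{Comparison with a Gaussian Field}

If the integral term is deleted from \eqref{nfe}, the solution is the Gaussian field
\[
G(t)=\mu(t)+e^{-t}\xi+(1-e^{-t})\zeta ,
\]
where $\mu$ is smooth and deterministic. The true solution is obtained by replacing $\xi$ with $X(t)$, where $X(0)=\xi$ and
\begin{equation}\label{X}
X'=e^t\int_\Omega K_y\,S\bigl(\mu(y,t)+e^{-t}X(y)+(1-e^{-t})\zeta(y)\bigr)\,dy .
\end{equation}
We show that this flow cannot concentrate probability.

Fix $S$, $\zeta$ and $t$. Let $P_N$ be the orthogonal projection of $H$ onto the span of $\phi_1,\dots,\phi_N$, and let $X_N$ solve \eqref{X} with $P_NK_y$ in place of $K_y$. The set $\{K_y:y\in\Omega\}$ is compact in $H$, so $P_NK_y\to K_y$ uniformly in $y$. By Gronwall's lemma, $X_N(t)\to X(t)$ in $C(\Omega)$.

For fixed $(\gamma_l)_{l>N}$, the equation for $X_N$ defines a diffeomorphism $\Phi$ of $\Rb^N$ acting on $\gamma=(\gamma_1,\dots,\gamma_N)$. The divergence of its vector field is
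\[
\int_\Omega(P_NK_y)(y)\,S'(\cdots)\,dy .
\]
Now $(P_NK_y)(y)\to K(0)\ge0$ uniformly, and $0\le S'\le S_{max}$. By Liouville's formula, $\det D\Phi\ge1-o(1)$ as $N\to\infty$, uniformly in the starting point.

Put $\eta_N(y)=\sum_{l\le N}\gamma_l\langle K_y,\phi_l\rangle_H$. These fields converge in mean square in $L^2(\Omega)$ to a field $\eta$ that does not depend on $S$. Since $|S|\le1$,
\[
|\Phi(\gamma)-\gamma|\le4e^T\|K_0\|_H,\qquad \gamma\cdot(\Phi(\gamma)-\gamma)\le e^T\|\eta_N\|_{L^1(\Omega)} .
\]
Hence the standard normal density $\varpi$ on $\Rb^N$ satisfies, for large $N$,
\[
\exp\bigl(-e^T\|\eta_N\|_{L^1}\bigr)\,\varpi(\gamma)\le C\,\varpi(\Phi(\gamma))\det D\Phi(\gamma).
\]
Multiply by $F(X_N(t))$, where $F\ge0$ is bounded and continuous on $C(\Omega)$. Integrate, change variables and let $N\to\infty$. The result is
\[
\Eb\bigl[\exp(-e^T\|\eta\|_{L^1})F(X(t))\bigr]\le C\,\Eb F(\xi),
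\]
in which $S_{max}$ no longer appears. This is an inequality between finite Borel measures, so it extends to all Borel $F\ge0$.

Let $\mathcal A$ be the event that $\|\eta\|_{L^1}$, $\|\xi\|_{C^2(\Omega)}$ and $\|\zeta\|_{C^2(\Omega)}$ are at most a constant, chosen so that $\mathcal A$ has probability at least $1-p/4$. Integration over $\zeta$ yields the following comparison.

\begin{lemma}\label{dom}
For every $S\in\Sc$, $t\le T$ and Borel function $F\ge0$,
\[
\Eb\bigl[\one_{\mathcal A}F(V(t),\zeta)\bigr]\le C\,\Eb F(G(t),\zeta).
\]
\end{lemma}

\subsubsection{Estimates at One Time}

The field $G(t)-\mu(t)$ is a copy of $\xi$ multiplied by a number in $[2^{-1/2},1]$. By stationarity, $G(y,t)$ and $\nabla G(y,t)$ are independent, and both have bounded densities. Therefore
\begin{equation}\label{one}
\Eb D_\delta(G(y,t))\le C\delta,\qquad \Eb\,\Gamma(G(t))\le C\log(1/h_t).
\end{equation}

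Let $r=|y-y'|$ for $y,y'\in\Omega$. Since $\hat\rho>0$, we have $\rho(0)-\rho(y-y')\ge cr^2$ and $\rho(0)+\rho(y-y')\ge c$. So the joint density of $G(y,t)$ and $G(y',t)$ is at most $C/r$, and its gradient is at most $C/r^2$. Put $\ell(u)=\int_\Omega S'(G(y,t)+u)\,dy$. Expanding the squares and using $\int S'\le2$, we find
\[
\Eb\,\ell(0)^2\le C\iint\frac{dy\,dy'}r\le C,
\]
\[
\Eb|\ell(u)-\ell(0)|^2\le C\iint\min\Bigl(\frac1r,\frac{|u|}{r^2}\Bigr)dy\,dy'\le C|u|^{1/2}.
\]
Now $\int_\Omega D_\delta(G)\,dy=\int_{-\delta}^\delta\ell(u)\,du$. Rounding $\delta\le1$ up to a power of two, we get
\[
\Lambda(G(t))\le8+4\ell(0)+2\sum_{j\ge0}2^j\int_{|u|\le2^{-j}}|\ell(u)-\ell(0)|\,du .
\]
The $j$th term has root mean square at most $C2^{-j/4}$, so $\Eb\Lambda(G(t))^2\le C$. By Lemma \ref{dom},
\begin{equation}\label{mom}
\Eb\bigl[\one_{\mathcal A}\Lambda(V(t))^2\bigr]\le C,\qquad \Eb\bigl[\one_{\mathcal A}\Gamma(V(t))\bigr]\le C\log(1/h_t).
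\end{equation}

\subsubsection{Estimates at Two Times}

Condition (R2) requires that the front keep moving, and this is where the perturbation of the input is used. By \eqref{mom} there is $R_1$ such that
\[
\mathcal A_1=\mathcal A\cap\Bigl\{\int_0^T\Lambda(V)^2\,dt\le R_1\Bigr\}
\]
has probability at least $1-p/2$. Choose $\tau>0$ with $K_{max}\sqrt{R_1\tau}\le1/4$. Fix $y\in\Omega$ and times $s<t\le s+\tau$. On $\mathcal A_1$ we have $K_{max}\int_s^t\Lambda(V)\le1/4$.

The solution on $[s,t]$ is determined by $(V(s),\zeta)$. Lemma \ref{dom} therefore gives
\begin{multline}\label{two}
\Eb\bigl[\one_{\mathcal A_1}D_\delta(V(y,s))D_\delta(V(y,t))\bigr]\\
\le C\,\Eb\bigl[D_\delta(G(y,s))D_\delta(W(y,t))\one\{W\text{ is admissible}\}\bigr].
\end{multline}
Here $W$ solves \eqref{nfe} with input $\tilde I+\zeta$ and $W(s)=G(s)$, and it is called admissible if $K_{max}\int_s^t\Lambda(W)\le1/4$.

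The field $e^{-s}\zeta-(1-e^{-s})\xi$ is independent of $G(s)$. Splitting off its value at $y$, we can write
\[
\zeta=\zeta_0+\lambda\phi,\qquad \phi=\rho(\cdot-y)/\rho(0),
\]
where $\lambda$ is normal with variance at least $e^{-2T}\rho(0)$ and independent of $(G(s),\zeta_0)$. Note that $\|\phi\|=\phi(y)=1$.

Fix $(G(s),\zeta_0)$ and compare two solutions $W^\lambda$ and $W^{\lambda'}$, the first of them admissible. Put
\[
a=(1-e^{s-t})|\lambda-\lambda'|,\qquad b=\max_{[s,t]}\|W^\lambda-W^{\lambda'}\| .
\]
In the variation of constants formula for their difference, the input contributes at most $a$, and exactly $a$ in modulus at $(y,t)$. By \eqref{lip} the integral term contributes at most $b/4$. Hence $b\le4a/3$, and
\[
|W^\lambda(y,t)-W^{\lambda'}(y,t)|\ge\tfrac23a\ge c(t-s)|\lambda-\lambda'| .
\]
For each $\theta$, the admissible $\lambda$ with $|W^\lambda(y,t)-\theta|\le\delta$ thus lie in an interval of length $C\delta/(t-s)$. By \eqref{D} and \eqref{one}, the right-hand side of \eqref{two} is at most $C\delta\min(1,\delta/(t-s))$.

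Cut $[0,T]$ into intervals of length at most $\tau$, integrate over $s,t$ in each of them and apply the Cauchy--Schwarz inequality to their sum. This gives
\begin{equation}\label{theta}
\Eb\Bigl[\one_{\mathcal A_1}\int_\Omega\Theta_\delta^2\,dy\Bigr]\le C\delta^2\log(e/\delta),\qquad 0<\delta\le1 .
\end{equation}

On $\mathcal A$ the functions $V$ and $V_t$ are bounded in $C^2(\Omega)$, because $|S|\le1$ and $K$ is smooth. So Lemma \ref{time} applies. By \eqref{mom}, \eqref{theta} and Markov's inequality, for large $R$ and $\hb\le1/(11R)$ the part of $\mathcal A_1$ on which one of (R1)--(R3) fails has probability at most $C/R$. Take $R$ with $C/R\le p/4$, require $\hb^4\le p/4$, and apply Theorem \ref{regular}. This completes the proof of the upper bound.

\begin{theorem}\label{main}
Assume (A1), (A2) and \eqref{data}, and let $0<p<1$. There are $C,h_0>0$, depending only on $p,T,K,\rho,\tilde V_0,\tilde I$, with the following property. For each $S\in\Sc$ and $h+h_t\le h_0$, with probability at least $1-p$ over the data and the nodes, every solution of \eqref{scheme}, \eqref{rule} satisfies
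\[
\max_i\|U_i-V_i\|\le C(h+h_t)^2\log\frac1{h+h_t}.
\]
\end{theorem}

\section{Lower Bounds}

In this section $K$ is positive, as in the examples of \cite{LB}.

\subsection{Worst-Case Data}

{\bf Example 1.} Let $I=0$ and $S(v)=\tanh(\sigma v)$ with $\sigma\ge1$. Fix an integer $r\ge0$. Divide $\Omega$ into equal squares, between $2n$ and $8n$ in number. In the interior of each place a smooth bump $\psi_j$ with
\[
0\le\psi_j\le1,\qquad \|\psi_j\|_{C^r}\le1,\qquad \int\psi_j\ge cn^{-1-r/2}.
\]
For $V_0=\psi_j$ all Picard iterates are nonnegative, and hence so is $V$. Put
\[
f(t)=\Bigl(\min_{\Omega\times\Omega}K\Bigr)\int_0^t\!\int_\Omega e^sS(V)\,dy\,ds .
\]
Then $V\ge e^{-T}(\psi_j+f)$. Since $\tanh u\ge\frac12\min(1,u)$ for $u\ge0$,
\[
f'\ge cn^{-1-r/2}\qquad\text{and}\qquad f'\ge c\min(1,\sigma f).
\]
The first inequality gives $f(T/3)\ge cn^{-1-r/2}$. If $\sigma f<1$ throughout $[T/3,2T/3]$, the second gives $1>cn^{-1-r/2}e^{c\sigma}$. This is false when $n\le c'e^{c'\sigma}$ with $c'$ small. For such $n$ we have $f'\ge c$ on $[2T/3,T]$, so $V(0,T)\ge c$. The initial state $-\psi_j$ gives the solution $-V$.

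Consider an algorithm, possibly adaptive and randomized, that uses at most $n$ values of $V_0$. On the input $V_0=0$ it visits the interiors of at most half of the squares. So some square $j$ is missed with probability at least $1/2$. When this happens, the outputs for $\psi_j$ and $-\psi_j$ coincide. We conclude:

\begin{theorem}\label{worst}
Let $K>0$, $I=0$ and $S(v)=\tanh(\sigma v)$ with $\sigma\ge1$. There is $c=c(K,T,r)>0$ with the following property. For every algorithm that uses at most $ce^{c\sigma}$ values of $V_0$, there is a smooth $V_0$ with $\|V_0\|_{C^r}\le1$ for which the error in $V(0,T)$ is at least $c$ with probability at least $1/4$.
\end{theorem}

\subsection{Randomly Perturbed Data}

By Theorem \ref{main}, the obstruction in Example 1 is removed by a small perturbation. We now construct one that persists.

{\bf Example 2.} Let $V_0=\xi$ and $I=\zeta$ satisfy (A2). Take any nodes $y_1,\dots,y_n\in\Omega$ and weights $w_j\ge0$ with $\sum w_j=4$. Let $U$ solve
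\begin{equation}\label{semi}
U_t=I-U+\sum_{j=1}^nw_jK(x,y_j)S(U(y_j,t)),\qquad U(\cdot,0)=V_0,
\end{equation}
and put $\mathcal E=\max_{t\le T}\|U(t)-V(t)\|$. Let $S\in\Sc$ satisfy
\begin{equation}\label{steep}
S=0\ \text{ on }(-\infty,0],\qquad S=1\ \text{ on }[n^{-2},\infty).
\end{equation}
We write $B_r$ for the closed disc of radius $r$ about the origin.

\subsubsection{An Open Set of Moving Bumps}

Let $r_0=1/8$ and
\[
\xi_*(x)=r_0^2-|x|^2,\qquad
\zeta_*(x)=\xi_*(x)-\int_{B_{r_0}}K(x,y)\,dy+\beta\Bigl(x_1+\frac{r_0}2\Bigr).
\]
Let $\mathcal O$ be a small open ball about $(\xi_*,\zeta_*)$ in $C^r(B_3)^2$, where $r$ is a fixed large integer. We first choose $\beta$ large, then $\mathcal O$ and $T_0$ small. We take $T\le T_0$ and finally $n$ large. For data in $\mathcal O$, let $W$ solve \eqref{nfe} with $B_3$ in place of $\Omega$. All estimates below are uniform over $\mathcal O$ and over $S$ satisfying \eqref{steep}.

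The functions $W$ and $W_t$ are bounded in $C^r(B_3)$, so $W(\cdot,t)$ stays close to $\xi_*$ in $C^2$. In particular $W<-c$ outside $B_{1/5}$, $W>c$ on $B_{1/16}$, and the radial derivative of $W$ is less than $-c$ on $B_{1/4}\setminus B_{1/32}$. By the coarea formula,
\begin{equation}\label{strip}
\Lambda(W)\le C,\qquad \operatorname{area}\{|W(\cdot,t)|\le u\}\le Cu\quad(u>0).
\end{equation}
Let $\chi_0$ be a smooth cutoff supported inside the last annulus and equal to one on $B_{1/5}\setminus B_{1/16}$. For smooth $a(y,t)$, integration by parts gives
\[
\frac d{dt}\int aS(W)\,dy=\int\Bigl(a_t-\operatorname{div}\frac{\chi_0aW_t\nabla W}{|\nabla W|^2}\Bigr)S(W)\,dy .
\]
No derivative of $S$ appears on the right. Applying this repeatedly in \eqref{nfe}, we bound $\partial_t^{j+1}W$ in terms of spatial derivatives of $W,\dots,\partial_t^jW$. Hence, for $r$ large enough, $W$ is bounded in $C^{12}(B_3\times[0,T])$.

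It follows that $(W,W_t)(\cdot,t)$ is close in $C^2$ to $(\xi_*,\beta(x_1+r_0/2))$. The latter map has exactly two zeros, $r_0(-1/2,\pm\sqrt3/2)$, and both are nondegenerate. So the set $\{W=W_t=0\}$ consists of two curves $y_\pm(t)$. These are the points at which the front is momentarily at rest.

Let the subscript $e$ denote differentiation along a unit vector $e$ tangent to the front. On the two curves $W_{te}^2$ is close to $3\beta^2/4$ and $W_{ee}$ is close to $-2$. The formula $W_{tt}=-W_t+\int KS'(W)W_t\,dy$ shows that $|W_{tt}|\le C_0\beta$, where $C_0$ depends only on $K$. For large $\beta$ we therefore have
\begin{equation}\label{curv}
W_{te}^2-W_{ee}W_{tt}\ge\beta^2/2\qquad\text{at }(y_\pm(t),t).
\end{equation}
Differentiating $W=W_t=0$ along the curves gives $y_\pm'=-(W_{tt}/W_{te})\,e$. Thus
\[
e\cdot\frac d{dt}\nabla W(y_\pm(t),t)=\frac{W_{te}^2-W_{ee}W_{tt}}{W_{te}} .
\]
On each curve, then, $\nabla W$ turns monotonically with angular speed at least $c$. Its directions on the two curves remain close to $(1/2,\mp\sqrt3/2)$, which are not parallel. Consequently,
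\begin{equation}\label{unique}
\begin{gathered}
\text{for each line in $\Rb^2$ there is at most one point $(y,t)$}\\
\text{at which $W=W_t=0$ and $\nabla W$ is parallel to that line.}
\end{gathered}
\end{equation}

Let $\mathcal M$ be the set of motions $g(y)=Oy+z$, with $O$ a rotation and $|z|\le3/4$. For $g\in\mathcal M$ we have $gB_{1/4}\subset\Omega\subset gB_3$. Moreover $S(W)$ vanishes outside $B_{1/5}$, and $K$ depends only on distance. Hence $V=W\circ g^{-1}$ solves \eqref{nfe} on $\Omega$ with data $(\xi\circ g^{-1},\zeta\circ g^{-1})$. Let $\mathcal G$ be the open set of all data obtained in this way. It does not depend on $n$, on $S$ or on the rule.

These solutions are $R$-regular for one $R$ and all small steps. Indeed, (R1) follows from \eqref{strip}. Since $|\nabla V|\ge c$ wherever $S'(V)\ne0$, and $S'(V)=0$ on $\partial\Omega$, we have $\Gamma(V)\le C$, and Lemma \ref{time} gives (R3). For (R2), restrict the quotient $(W(t)-W(s))/(t-s)$ to a level curve of $W(s)$ near the front. As a function of the polar angle $\vartheta$ it is close in $C^1$ to $\beta r_0(\cos\vartheta+1/2)$, whose zeros are simple. So for $0\le\theta\le n^{-2}$,
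\[
\operatorname{area}\{|W(s)-\theta|\le\delta,\ |W(t)-\theta|\le\delta\}\le C\delta\min\Bigl(1,\frac\delta{|t-s|}\Bigr).
\]
Integration over $s,t$ and Jensen's inequality in \eqref{D} give $\int\Theta_\delta^2\le C\delta^2\log(e/\delta)$ for $\delta\le1$.

\subsubsection{The Spectrum of the Time-Averaged Activity}

Fix $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$ and $\chi=1$ on $[T/3,2T/3]$. Put
\[
f(y)=\int_0^T\chi(t)\one\{W(y,t)>0\}\,dt ,
\]
a function supported in $B_{1/4}$. For a unit vector $v$ and $s>0$, the divergence theorem gives
\[
\hat f(sv)=\frac is\int_0^T\chi(t)\oint_{W(\cdot,t)=0}(v\cdot\mathbf n)\,e^{-isv\cdot y}\,dl\,dt .
\]
The phase $v\cdot y$ is stationary on the surface $\{W=0\}$ exactly where $W_t=0$ and $\nabla W$ is parallel to $v$. By \eqref{unique} there is at most one such point. In orthonormal coordinates the Hessian determinant there is $(W_{ee}W_{tt}-W_{te}^2)/|\nabla W|^2$, which is bounded away from zero by \eqref{curv}.

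We use the method of stationary phase in two variables \cite[Theorems 7.7.1 and 7.7.5]{Ho}. Let $u$ and $\Phi$ be real, with $u$ of compact support, and let $\Phi$ have a single stationary point $x_0$, which is nondegenerate. Then, as $s\to\infty$,
\[
\int ue^{-is\Phi}=\frac{e^{i\vartheta(s)}}s\Bigl(a_0+\frac{ia_1}s+O(s^{-2})\Bigr),\qquad a_0=\frac{2\pi u(x_0)}{|\det\Phi''(x_0)|^{1/2}},
\]
with $\vartheta(s)$ and $a_1$ real. If there is no stationary point in the support, the integral is $O(s^{-3})$. The remainders are locally uniform for $(u,\Phi)$ in $C^{10}$. Our family is precompact in that topology, and its limits also satisfy \eqref{curv} and \eqref{unique}. Therefore, uniformly,
\[
s^4|\hat f(sv)|^2=a_0(v)^2+O(s^{-2}).
\]
Since $\nabla W$ turns with speed at least $c$, we have $|a_0(v)|\ge c$ on an arc of length at least $c$.

Let $\mathcal F(\omega)$ be the mean of $|\hat f|^2$ over the circle of radius $|\omega|$. We have shown that
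\begin{equation}\label{spec}
|\omega|^4\mathcal F(\omega)=c_0+b(\omega),\qquad c\le c_0\le C,\qquad |b(\omega)|\le\frac C{1+|\omega|^2}.
\end{equation}

\subsubsection{The Quadrature Error}

Define
\[
\nu=K(|y|)\Bigl(\sum_jw_j\delta_{y_j}-\one_\Omega\,dy\Bigr),\qquad \mathcal D(g)=\int f\circ g^{-1}\,d\nu .
\]
The measure $\nu$ has total variation at most $C$. Let $dg=dO\,dz$, where $dO$ is the uniform probability on rotations. We claim that
\begin{equation}\label{disc}
\int_{\mathcal M}\mathcal D(g)^2\,dg\ge cn^{-2}.
\end{equation}

Let $w$ be the total weight of the nodes in $B_{3/8}$. For $|z|\le1/8$ we have $\mathcal D(g)\le Cw-c$. This proves \eqref{disc} if $w$ is less than a small constant $c_1$, so assume that $w\ge c_1$.

Let $\delta=\epsilon n^{-1/2}$, with a small constant $\epsilon$ to be chosen. Take the indicator of the $\delta$-neighbourhood of the nodes in $B_{3/8}$, and convolve it with a standard mollifier of radius $\delta$. The resulting function $\Psi$ satisfies $0\le\Psi\le1$ and equals one at these nodes. Its support lies in $B_{1/2}$ and has area at most $4\pi\epsilon^2$. Thus
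\[
\int\Psi\,d\nu\ge cc_1-C\epsilon^2,\qquad \|\Psi\|_{L^2}\le C\epsilon,\qquad \|\Delta\Psi\|_{L^2}\le Cn/\epsilon .
\]
Put $\mathcal P(g)=\int(f\circ g^{-1})\,\Delta^2\Psi\,dy$. By the supports of $f$ and $\Psi$, this vanishes for $g\notin\mathcal M$. We may therefore use Plancherel's theorem in $z\in\Rb^2$. Since $\hat\nu$ is bounded and $b\in L^2(\Rb^2)$, \eqref{spec} gives
\[
\int_{\mathcal M}\mathcal D\mathcal P\,dg=\frac1{4\pi^2}\int|\omega|^4\mathcal F\,\hat\nu\,\overline{\hat\Psi}\,d\omega=c_0\int\Psi\,d\nu+O(\|\Psi\|_{L^2}).
\]
For a sufficiently small fixed $\epsilon$, this is at least $c$. On the other hand,
\[
\int\mathcal P^2\,dg=\frac1{4\pi^2}\int|\omega|^8\mathcal F|\hat\Psi|^2\,d\omega\le C\|\Delta\Psi\|_{L^2}^2\le Cn^2 .
\]
The Cauchy--Schwarz inequality now gives \eqref{disc}.

\subsubsection{The Error of the Solution}

It remains to show that the feedback in \eqref{semi} cannot cancel the quadrature error. We do this by moving the data in a monotone direction.

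Choose $\phi\in H$ with $\phi\ge1$ on $B_3$, and write $\xi=\xi'+\lambda\phi$, where $\lambda$ is normal and independent of $\xi'$. The set $\mathcal O$ is open and has positive probability. Hence there are a compact interval $J$ of positive length, and an event $\mathcal O'$ of positive probability for $(\xi',\zeta)$, on which $(\xi'+\lambda\phi,\zeta)\in\mathcal O$ for all $\lambda\in J$.

Fix $(\xi',\zeta)\in\mathcal O'$ and $g\in\mathcal M$. Let $V^\lambda=W^\lambda\circ g^{-1}$, and let $U^\lambda$ and $\mathcal D^\lambda$ be the corresponding solution of \eqref{semi} and quadrature error. Put
\[
E(\lambda)=\max_{t\le T}\|U^\lambda(t)-V^\lambda(t)\|+n^{-2}.
\]
For $\lambda<\lambda'$ in $J$,
\begin{equation}\label{mono}
e^{-T}(\lambda'-\lambda)\le V^{\lambda'}-V^\lambda\le C(\lambda'-\lambda).
\end{equation}
The first inequality holds because $K>0$ makes the Picard iteration monotone. The second follows from \eqref{lip}, \eqref{strip} and Gronwall's lemma.

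Take any $\lambda,\lambda'\in J$. Subtract \eqref{nfe} from \eqref{semi} at $x=0$ for the parameter $\lambda'$, multiply by $\chi$ and integrate by parts in time. This gives
\[
\int\chi\sum_jw_jK(|y_j|)S(U^{\lambda'}(y_j,t))\,dt=\iint\chi K(|y|)S(V^{\lambda'})\,dy\,dt+O(E(\lambda')).
\]
By \eqref{strip} and \eqref{mono}, replacing $S(V^{\lambda'})$ on the right by $\one\{V^\lambda>0\}$ costs $O(|\lambda-\lambda'|+n^{-2})$.

If $\lambda'-\lambda\ge e^TE(\lambda')$, then \eqref{mono} and \eqref{steep} give $S(U^{\lambda'})\ge\one\{V^\lambda>0\}$. If $\lambda-\lambda'\ge e^TE(\lambda')$, they give the opposite inequality. Since the weights are nonnegative,
\begin{align*}
\lambda'-\lambda\ge e^TE(\lambda')&\ \Longrightarrow\ \mathcal D^\lambda\le C(\lambda'-\lambda),\\
\lambda-\lambda'\ge e^TE(\lambda')&\ \Longrightarrow\ \mathcal D^\lambda\ge-C(\lambda-\lambda').
\end{align*}
Let $\lambda$ lie in the middle half $J'$ of $J$. As $\mathcal D^\lambda$ is bounded, we may enlarge $C$ so that $|\mathcal D^\lambda|/C\le|J|/4$. The two implications show that $E(\lambda')>e^{-T}|\lambda'-\lambda|$ on an open interval of length $|\mathcal D^\lambda|/C$ with endpoint $\lambda$. Thus $|\mathcal D^\lambda|$ is at most a constant times the Hardy--Littlewood maximal function of $E\one_J$ at $\lambda$. The maximal operator is bounded on $L^2(\Rb)$, so
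\[
\int_{J'}(\mathcal D^\lambda)^2\,d\lambda\le C\int_JE(\lambda)^2\,d\lambda .
\]

Integrate this over $g\in\mathcal M$ and over $\mathcal O'$, and use \eqref{disc}. The density of $\lambda$ is bounded below on $J$, and the law of $(\xi,\zeta)$ is invariant under every $g$. We obtain
\[
\Eb\bigl[\one_{\mathcal G}(\mathcal E+n^{-2})^2\bigr]\ge cn^{-2},
\]
and for large $n$ the term $n^{-2}$ on the left can be dropped.

For the opposite bound, recall that the solutions with data in $\mathcal G$ are $R$-regular. Apply Theorem \ref{regular} with $\tilde K=K$ and let $h_t\to0$. For fixed $S$ and nodes, \eqref{scheme} converges to \eqref{semi}. So $\mathcal E\le Ch^2\log(1/h)$ outside an event of probability at most $h^4$, and on that event $\mathcal E\le8K_{max}$. Together the two bounds prove our last theorem.

\begin{theorem}\label{lower}
Assume (A1), (A2) and $K>0$, and let $V_0=\xi$, $I=\zeta$. There are $T_0>0$ and an open set $\mathcal G$ of data, of positive probability, with the following property. For each $T\le T_0$ there are $c,C,n_0>0$ such that, for $n\ge n_0$ and every $S\in\Sc$ satisfying \eqref{steep}:
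\begin{itemize}
\item[(a)] every rule with $n$ nodes in $\Omega$ and nonnegative weights of sum $4$ satisfies
\[
\bigl(\Eb[\one_{\mathcal G}\,\mathcal E^2]\bigr)^{1/2}\ge\frac cn\,;
\]
\item[(b)] if $n$ is a square, the rule with one random node per cell satisfies
\[
\bigl(\Eb[\one_{\mathcal G}\,\mathcal E^2]\bigr)^{1/2}\le\frac{C\log n}n .
\]
\end{itemize}
\end{theorem}

Part (a) extends to $T>T_0$, because $\mathcal E$ increases with $T$. By conditioning, it also extends to random rules that are independent of the data. The product Gauss rule has $n=4k^2/h^2$ nodes, so for every fixed $k$ its root mean square error on these problems is at least $ch^2$.

\section{Conclusions}

The spatial order $2k$ of the Lima--Buckwar scheme relies on the firing rate being fixed. If the slope is unrestricted, worst-case smooth data admit no uniform convergence. For smooth kernels with $K(0)\ge0$, an arbitrarily small Gaussian perturbation of the data restores convergence in probability, with no step restriction involving the slope. Random nodes then give order two in time and space, up to a logarithm. For positive kernels, no choice of fixed nodes and nonnegative weights improves the spatial order in mean square.

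We do not know whether the logarithm is needed, or whether the lower bound also holds in probability. That bound does not cover signed weights or methods that track the front. The constants in Theorem \ref{main} grow rapidly as $p$ or the amplitude of the perturbation decreases, and we have not studied iterative solvers for the implicit step. Kernels with $K(0)<0$ and equations with delay also remain to be treated.

\begin{thebibliography}{99}
\bibitem{Av} D. Avitabile, Projection methods for neural field equations, SIAM J. Numer. Anal. 61 (2023); arXiv:2112.03244.
\bibitem{ACDL} D. Avitabile, F. Cavallini, S. Dubinkina and G. J. Lord, Neural field equations with random data, arXiv:2505.16343.
\bibitem{BC} J. Beck and W. W. L. Chen, \emph{Irregularities of Distribution}, Cambridge University Press, 1987.
\bibitem{Bo} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
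\bibitem{CP} J. C. Cordero Ceballos and R. Pinilla Estupi\~nan, Ill posedness of a neural field equation with Heaviside firing rate function, Bol. Mat. 22 (2015), 107--115.
\bibitem{CD} G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, J. Reine Angew. Math. 616 (2008), 15--46.
\bibitem{Cr} A. B. Cruzeiro, \'Equations diff\'erentielles sur l'espace de Wiener et formules de Cameron--Martin non-lin\'eaires, J. Funct. Anal. 54 (1983), 206--227.
\bibitem{Ha} S. Haber, A modified Monte-Carlo quadrature, Math. Comp. 20 (1966), 361--368.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{KS} J. Kr\"uger and W. Stannat, Well-posedness of the stochastic neural field equation with discontinuous firing rate, J. Evol. Equ. 18 (2018), 515--547.
\bibitem{LB} P. M. Lima and E. Buckwar, Numerical solution of the neural field equation in the two-dimensional case, SIAM J. Sci. Comput. 37 (2015), B962--B979; arXiv:1508.07484.
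\bibitem{NW} B. F. Nielsen and J. Wyller, Ill-posed point neuron models, J. Math. Neurosci. 6 (2016), article 7.
\bibitem{No} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Mathematics 1349, Springer, 1988.
\bibitem{SKA} S. B. Shaw, Z. P. Kilpatrick and D. Avitabile, Radial basis function techniques for neural field models on surfaces, arXiv:2504.13379.
\end{thebibliography}

\end{document}
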